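# Maximum Entropy Rate of Computable Sources for Systems With Non-regular Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Böcherer, da Rocha, Pimentel and Mathar asked for explicit capacity achieving sources for systems with non-regular constraints. We determine how far this is possible for decidable constraints that are given by forbidden substrings and have unit symbol weights. If any two accepted strings of length at most $n$ can be joined by at most $(\alpha+o(1))n$ symbols, then a computable source achieves the fraction $1/(1+\alpha)$ of the capacity. This fraction cannot be improved, even when the forbidden strings form a one-counter language. With joins of quadratic length, the capacity can be positive while every computable source has entropy rate zero. We also find exactly which oracles are needed, in the worst case, to approach and to attain capacity. For the latter, the halting problem is not enough.

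## I. INTRODUCTION

An encoder for a constrained system has to produce its symbols by a finite procedure. For regular constraints this costs nothing, since Shannon [2] gave a formula for a source whose entropy rate equals the combinatorial capacity $\mathsf C$. Böcherer, da Rocha, Pimentel and Mathar [1] studied the same equality for general discrete noiseless channels (DNCs). They closed with the problem of defining capacity achieving sources explicitly when the constraints are not regular. The least one can ask of an explicit source is that its probabilities be computable. This leads to the question of how much of the capacity a computable source can reach.

*Previous work:* The argument in [1] optimizes each length separately, and the follow-up [3] claims only an upper bound for single processes. For constraints given by forbidden substrings, a capacity achieving source does exist, by the variational principle [4]. Explicit formulas are known for many coded systems, including the Dyck shift [5], and so are conditions under which these sources are computable [6]. Context-free constraints were considered in [7].

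On the negative side, a decidable constraint can have a non-computable capacity [8], and [9] determines how fast a constraint must mix to exclude this. These results concern the number $\mathsf C$ and do not rule out computable optimal sources. There are effectively closed subshifts without computable points [10], [11], but their languages are necessarily undecidable. There are also computable dynamical systems without computable invariant measures [12] or equilibrium states [13].

*Contributions:* We consider decidable constraints given by forbidden substrings, with unit weights. Sources emit one symbol per step and need not be stationary. As in [1], the entropy rate is an upper limit.

1. We construct a mixing constraint of capacity $(\ln 2)/5$ on which every computable source has entropy rate zero. Its forbidden strings form a one-counter language, and hence a context-free language.
2. If accepted strings of length at most $n$ can be joined by at most $(\alpha+o(1))n$ symbols, the fraction of the capacity that computable sources can guarantee is exactly $1/(1+\alpha)$.
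3. An oracle suffices to approach the capacity of every such constraint if and only if it has PA degree. It suffices to attain the capacity if and only if it has PA degree over the halting problem. These terms are defined in Section III.

A merely decidable example with zero computable rate could be assembled from [11] by adding free bits and padding. What is new, to our knowledge, is that one counter suffices for all three lower bounds and that the bounds in 2 and 3 are exact.

Sections II and III introduce the channels and the sources. Section IV shows what can always be achieved. We build the examples in Section V and prove the matching lower bounds in Section VI.

## II. DISCRETE NOISELESS CHANNELS

### A. Definitions and Notation

**Definition 1.** In this paper, a *DNC* is an infinite set $A$ of strings over a finite alphabet $\Sigma$ that contains all substrings of its members. Every symbol has weight one. The DNC is *decidable* if membership in $A$ is decidable. An infinite sequence is *accepted* if all its prefixes lie in $A$.

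Let $N(l)$ be the number of strings of length $l$ in $A$. Since $N(l+l')\le N(l)N(l')$, the combinatorial capacity is
$$\mathsf C=\lim_{l\to\infty}\frac{\ln N(l)}{l}=\inf_{l\ge1}\frac{\ln N(l)}{l}.\tag{1}$$
The generating function $\mathrm G_A(s)=\sum_l N(l)e^{-ls}$ converges for $s>\mathsf C$.

**Definition 2.** The *gap function* $\Delta(n)$ is the least number, possibly infinite, such that for all $u,v\in A$ of length at most $n$ there is a string $y$ with $|y|\le\Delta(n)$ and $uyv\in A$. The *gap ratio* is $\limsup_n\Delta(n)/n$. The DNC is *mixing* if any $u,v\in A$ can be joined by strings $y$ of every sufficiently large length.

### B. DNCs of Interest

A *one-counter language* is a language accepted by a nondeterministic finite automaton with one nonnegative counter that can be tested for zero. These languages are context-free and are closed under finite unions.

**Definition 3.** A DNC has a *one-counter forbidden set* if it consists of all strings that have no substring in some fixed one-counter language $F$.

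Such a DNC is decidable in polynomial time, because $\Sigma^\star F\Sigma^\star$ is context-free.

## III. INPUT SOURCES AND ORACLES

### A. Entropy Rates

A *source* is a random accepted sequence $X=X_1X_2\cdots$. This is a Markovian input source in the sense of [1], on the tree with one symbol per branch. With $X^{(l)}=X_1\cdots X_l$, its entropy rate is
$$\bar H(X)=\limsup_{l\to\infty}\frac{H(X^{(l)})}{l}\le \mathsf C .$$

**Fact 1** (variational principle [4]; see [14, Lemma 4.2] for strings that cannot be extended). *Every DNC has a stationary source of rate $\mathsf C$.*

The *growth* of a set of infinite sequences is $\limsup_l \frac1l\ln M(l)$, where $M(l)$ counts the prefixes of length $l$ of its members.

**Lemma 1.** *Let the accepted sequences be partitioned into Borel sets $B_1,B_2,\dots$, where $B_j$ has growth at most $r_j\ge0$. Then every source satisfies $\bar H(X)\le\sum_j \mathrm P[X\in B_j]\,r_j$.*

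*Proof.* Put $p_j=\mathrm P[X\in B_j]$ and let $M_j(l)$ count the prefixes of $B_j$. Conditioning on which of $B_1,\dots,B_J$, if any, contains $X$ gives
$$H(X^{(l)})\le\ln(J+1)+\sum_{j\le J}p_j\ln M_j(l)+l\ln|\Sigma|\sum_{j>J}p_j .$$
Divide by $l$, let $l\to\infty$, and then let $J\to\infty$. ∎

We also apply the lemma to countable covers, by first making their sets disjoint.

### B. Computable Sources

**Definition 4.** An oracle $Z$ *computes* a source if an algorithm with access to $Z$ computes $\mathrm P[X^{(|u|)}=u]$ from $u$ to any requested precision. A source is *computable* if no oracle is needed.

Let $\varphi_e^Y$ be the $e$-th partial function computable with oracle $Y$, and let $\mathbb N=\{0,1,\dots\}$. A function $g\colon\mathbb N\to\{0,1\}$ is *$Y$-diagonal* if $g(e)\ne\varphi_e^Y(e)$ whenever the right-hand side is defined. A set of binary sequences is *$Y$-closed* if some algorithm with oracle $Y$, reading a sequence, halts exactly when the sequence is outside the set.

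**Fact 2** ([15]; see also [16, Ch. 2]). *An oracle $Z$ computes a $Y$-diagonal function if and only if it computes a member of every nonempty $Y$-closed set.*

Such a $Z$ is called *PA over $Y$*, or simply *PA* if $Y=\emptyset$. The property depends only on the Turing degree of $Y$. No oracle is PA over itself, by diagonalization. The halting problem is PA.

The next lemma is the classical majority vote argument, as used in [15].

**Lemma 2.** *Let $Z$ compute a source $X$, and let $E$ be a Borel set with $\mathrm P[X\in E]>0$. Suppose that one algorithm, reading any $x\in E$, computes a $Y$-diagonal function. Then $Z$ is PA over $Y$.*

*Proof.* By martingale convergence, there is a prefix $u$ of positive probability given which $E$ has probability greater than $3/4$. Condition on $u$.

For $e\in\mathbb N$ and $\beta\in\{0,1\}$, consider the event that the algorithm, reading $X$, outputs $\beta$ on input $e$. Using $Z$, we can approximate its probability from below. For one value of $\beta$ this probability exceeds $3/8$, so a search finds a $\beta$ for which it exceeds $1/4$. That event meets $E$, so $\beta$ is not the value of $\varphi_e^Y(e)$. Output $g(e)=\beta$. ∎

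## IV. PROBLEM STATEMENT

**Definition 5.** The *computable entropy rate* $\mathsf R_{\mathrm c}$ of a DNC is the supremum of $\bar H(X)$ over its computable sources.

We first record what can always be achieved. Part (b) is the usual effective compactness argument, compare [12].

**Theorem 1.** *Let $A$ be a decidable DNC.*

*(a) If the gap ratio is at most $\alpha<\infty$, some computable source has rate at least $\mathsf C/(1+\alpha)$.*

*(b) If $Y$ computes a real number $r\le\mathsf C$, every oracle that is PA over $Y$ computes a stationary source of rate at least $r$.*

*Proof.* (a) The function $\Delta$ is finite and can be computed by search. Moreover, every accepted string can be extended.

The source works in stages. Suppose it has emitted a string $u$ of a fixed length $t$, and put $n=(t+1)^2$. It draws $v$ uniformly from the accepted strings of length $n$ and finds the first $y$ with $|y|\le\Delta(n)$ and $uyv\in A$. It then pads $uyv$, by the first possible continuation, to length $t'=t+\Delta(n)+n$.

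This source is computable. Since $X^{(t')}$ and $|y|$ determine $v$, (1) gives
$$H(X^{(t')})\ge \mathsf Cn-\ln(\Delta(n)+1).$$
The claim follows from $t'\le(1+\alpha+o(1))n$.

(b) The rate of a stationary source is $\inf_l H(X^{(l)})/l$. The stationary sources of rate at least $r$ therefore correspond to the families $(p_u)\in[0,1]^{\Sigma^\star}$ with
$$p_\varepsilon=1,\qquad p_u=\sum_{x\in\Sigma}p_{ux}=\sum_{x\in\Sigma}p_{xu},\qquad p_u=0\ \text{ for } u\notin A,$$
$$-\sum_{|u|=l}p_u\ln p_u\ge rl\quad\text{for all } l .$$
Encode a family by interleaving binary expansions of its entries. Any violated condition is detected from finitely many digits with the help of $Y$. The codes thus form a $Y$-closed set, which is nonempty by Fact 1. Now apply Fact 2. ∎

By (1), the halting problem computes $\mathsf C$. So every PA oracle gives rates arbitrarily close to $\mathsf C$, and every oracle that is PA over the halting problem gives the rate $\mathsf C$. Our problem is whether any of these guarantees can be improved. A first obstacle appears when the accepted strings themselves form a context-free language.

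*Example 1.* No algorithm turns every context-free grammar for a DNC into a program for a capacity achieving source.

To see this, let $e\in\mathbb N$ and $\beta\in\{0,1\}$. The standard construction of invalid computations [17] gives a grammar for a nonempty language $L_\beta\subseteq\{0,1\}^\star$ that omits a string exactly when $\varphi_e(e)=\beta$. Let $A_\beta$ consist of the substrings of $(L_\beta\#)^\star$. If $L_\beta$ omits $w$, then $A_\beta$ omits $\#w\#$ and has capacity below $\ln3$. Otherwise its capacity is $\ln 3$.

Take the union of $A_0$ and $A_1$ over disjoint alphabets. It has capacity $\ln3$, and a grammar for it can be computed from $e$. If $\varphi_e(e)=\beta$, Lemma 1 shows that a source of rate $\ln 3$ starts in the alphabet of $A_\beta$ with probability zero. Searching for a $\beta$ for which this probability exceeds $1/3$ would therefore compute a diagonal function, which is impossible. ◁

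This example excludes only a uniform method. We now construct single channels that have no good computable source at all.

## V. CONSTRUCTION OF THE CHANNELS

The construction uses several known devices: tilings that encode computations [18], constraints between an index and its multiples [19], hierarchical layers with free bits that set the entropy [20], and padding that connects strings without raising the capacity [21], [14]. The task is to enforce all of them with one counter.

Fix a recursively enumerable set $K\subseteq\mathbb N$. Let $\nu(n)$ be the exponent of $2$ in $n$, and define
$$S_K=\{n\ge1: 3\mid n\text{ or }\nu(n)\notin K\},\qquad \rho(S)=\frac{\ln2}{5}\sum_{n\in S}2^{-n},\qquad \mathsf C_K=\rho(S_K).\tag{2}$$
Then $\mathsf C_K>0$, the set $K$ computes $\mathsf C_K$, and $\mathsf C_\emptyset=(\ln2)/5$.

### A. Tilings of the Integers

Let $P$ be the set of pairs $(f,g)$ of binary sequences such that $f$ vanishes on $K$ and $g$ is $f$-diagonal. Every $f$ that vanishes on $K$ occurs in such a pair.

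Failure to belong to $P$ is detected in finite time. Hence there is a deterministic Turing machine with one tape, infinite to the right, that runs forever exactly when $(f,g)\in P$. It starts on cell $0$, and cell $i$ initially holds $(f(i),g(i))$.

Let the *content* of a cell include the machine state if the head is there, and give the imaginary cell $-1$ the content $\triangleright$. The next content of a cell is a function $\Phi$ of the present contents of the cell and its two neighbors. A *tile* is a triple $t=(t_-,t_0,t_+)$ of contents without a halting state. A *tiling* assigns a tile $\tau(n)$ to each integer $n\ge1$ so that the following hold.

- **(T1)** If $n$ is odd, then $\tau(n)_-=\triangleright$. If $3\nmid n$, then $\tau(n)_0$ is an initial content, that is, a pair of input bits, together with the initial state exactly when $n$ is odd.
- **(T2)** $\tau(2n)_-=\tau(n)_0$ and $\tau(2n)_0=\tau(n)_+$.
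- **(T3)** $\tau(3n)_0=\Phi(\tau(n))$.

Let $q$ be coprime to $6$. By induction on $j$, the entry $\tau(q2^i3^j)_0$ is the content of cell $i$ at time $j$ in a run that never halts. The input of this run therefore lies in $P$. We write $(f_\tau,g_\tau)$ for the input belonging to $q=1$. Its $i$-th pair of bits can be read from $\tau(2^i)$. Conversely, each element of $P$ gives a tiling when it is used for all $q$.

Call $n$ *frozen* if $3\nmid n$ and the first input bit in $\tau(n)_0$ is $0$, and *free* otherwise. The free integers always lie in $S_K$. They fill $S_K$ in the tiling given by a pair $(f^*,g)\in P$, where $f^*$ is the indicator function of $\mathbb N\setminus K$.

### B. The Core Channel

A *label* is a pair consisting of a tile and a bit. Let $\Gamma$ consist of all labels and two letters $\mathtt a,\mathtt b$. A *column of height $n\ge1$* is a substring $\lambda\mathtt a^n\mathtt b^n$ that begins with a label $\lambda$ and is followed by a label. The *core* $D$ is the set of strings over $\Gamma$ that obey four rules.

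- **(R1)** Every substring of length two has the form $\lambda\mathtt a$, $\mathtt{aa}$, $\mathtt{ab}$, $\mathtt{bb}$ or $\mathtt b\lambda$. Every substring $\lambda\mathtt a^i\mathtt b^j\lambda'$ has $i=j$.
- **(R2)** For no $n\ge1$ are there two columns, both of height $n$ or both higher than $n$, with only columns lower than $n$ (possibly none) between them.
- **(R3)** The tile of a column of height $n$ satisfies (T1). If this tile makes $n$ frozen, the bit of the column is $0$.
- **(R4)** Columns of equal height have equal tiles. Any two columns of heights $n$ and $2n$, in either order, have tiles related by (T2). The same holds for heights $n$ and $3n$ with (T3).

**Lemma 3.** *The core has a one-counter forbidden set.*

*Proof.* A violation of (R1) needs at most one comparison of two lengths. A violation of (R3) depends only on a label and on a height modulo $6$. For (R4), the automaton remembers the first tile, loads the counter from the first column, skips to a second column, and checks the ratio of the heights.

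For (R2), we may assume that (R1) holds, since all other strings are forbidden anyway. The automaton loads $n$ from the first column. Here $n$ is either the height of that column or a guessed smaller positive number. On each intermediate column it subtracts one per $\mathtt a$ and adds one per $\mathtt b$, and it requires the counter to stay positive. This checks that the height is below $n$ and restores the counter. Finally it compares the last height with $n$. ∎

A *column sequence* is an infinite concatenation of columns that the core accepts.

**Lemma 4.**

*(a) Every sequence accepted by the core ends in $\mathtt a^\infty$, in $\mathtt b^\infty$, or in a column sequence. In a column sequence every height occurs, and the tiles, indexed by height, form a tiling.*

*(b) For any set $S$ of positive integers, the column sequences whose free heights lie in $S$ have growth at most $\rho(S)$.*

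*(c) The core has capacity $\mathsf C_K$.*

*Proof.* (a) The first claim follows from (R1). Number the columns of a column sequence by $1,2,\dots$. By (R2), the columns of height at least $n$ alternate between height $n$ and height greater than $n$. By induction on $n$, the columns of height $n$ therefore occupy one residue class modulo $2^n$, and the higher columns occupy another. So every height occurs, and (R3) and (R4) give a tiling.

(b) A prefix of length $l$ consists of $J\le l$ whole columns and part of another. Put $k=\lceil\log_2l\rceil$. At most one of the $J$ columns is higher than $k$. The residue class of the columns higher than $k$ determines all the other heights. At most $k+1$ different heights occur, and each has one tile. The heights, the tiles and the unfinished column can thus be chosen in $l^{O(1)}$ ways. It remains to count the bits.

The number of columns of height $n$ differs from $J2^{-n}$ by at most one. Since $\sum_{n\ge1}(2n+1)2^{-n}=5$ and $J\le2^k$,
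$$l\ge\sum_{n\le k}(2n+1)(J2^{-n}-1)=5J-O(k^2).$$
The number of columns of free height is at most
$$J\sum_{n\in S}2^{-n}+k+1\le\frac l5\sum_{n\in S}2^{-n}+O(k^2).$$
Each of them allows two values of its bit, which proves (b).

(c) Only countably many sequences end in $\mathtt a^\infty$ or $\mathtt b^\infty$, and a prefix of fixed length does not affect growth. By (a), (b) and Lemma 1, every source has rate at most $\mathsf C_K$. Fact 1 gives the same bound for the capacity.

For the reverse bound, take a tiling whose free integers fill $S_K$. Give the $i$-th column the height $\nu(i)+1$ for $1\le i<2^k$. These heights obey (R2), and the total length is at most $5\cdot2^k$. The number of bits that can be chosen freely is $2^k\sum_{n\in S_K,\,n\le k}2^{-n}$. Let $k\to\infty$. ∎

### C. Making the Channel Mixing

The core need not be mixing, and some of its strings may have no continuation. We now allow a sequence to leave the core and return, but it must pay in advance for each return. A sequence has a *core tail* if all but finitely many of its symbols lie in $\Gamma$.

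**Lemma 5.** *Consider the following two cases.*

1. *The number $\alpha>0$ is rational and $s>\mathsf C_K/(1+\alpha)$.*
2. *$s=0$.*

*In each case there is a mixing DNC $A$ with a one-counter forbidden set and with $A\cap\Gamma^\star=D$. Its accepted sequences without a core tail are covered by countably many Borel sets of growth at most $s$. Its gap function is at most $\alpha n+O(1)$ in case 1 and $O(n^2)$ in case 2.*

*Proof.* We keep the forbidden strings of the core, and $\gamma$ denotes any symbol of $\Gamma$.

*Case 1.* Since $(1+\alpha)s>\mathsf C_K$, there is an integer $B\ge1$ with
$$\theta:=\frac{e^{-sB}}{1-e^{-s}}\,\mathrm G_D\big((1+\alpha)s\big)<1 .$$
Add a symbol $\mathtt 0$, and forbid $\gamma\,\mathtt 0^jv$ for all nonempty $v\in\Gamma^\star$ and $1\le j<\alpha|v|+B$. As $\alpha$ is rational, one counter can check this inequality. If $u,v\in A$, then $u\mathtt 0^jv\in A$ for all $j\ge\alpha|v|+B$. This gives mixing and the bound on the gap function.

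Apart from $\mathtt 0^\infty$, every accepted sequence without a core tail contains some $\gamma\mathtt 0$. Fix its position. Any finite continuation starting at this $\mathtt 0$ is a concatenation of strings $\mathtt 0^jv$, with $v\in D$ nonempty and $j\ge\alpha|v|+B$, possibly followed by zeros. At the point $s$, the generating function of these continuations is at most $(1-\theta)^{-1}(1-e^{-s})^{-1}$. Their growth is therefore at most $s$.

*Case 2: the forbidden strings.* Add two symbols $\mathtt c,\mathtt d$. The *ramp of height $m$* is
$$z_m=\mathtt c\mathtt d\,\mathtt c^2\mathtt d^2\cdots\mathtt c^m\mathtt d^m ,$$
which has length $m(m+1)$. A *gate of height $m$* is a substring $\mathtt c\,\mathtt d^m\gamma$. For all $i\ge1$, we forbid the following.

- **(W1)** $\mathtt c\gamma$, $\gamma\mathtt d$ and $\gamma\mathtt{cc}$.
- **(W2)** $x\mathtt c^i\mathtt d^{i+1}$ for symbols $x\ne\mathtt c$; $\mathtt c^{i+1}\mathtt d^ix$ for symbols $x\ne\mathtt d$; $\mathtt c\,\mathtt d^i\mathtt c^{i+2}$; and $\mathtt d^i\mathtt c^i\mathtt d$.
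- **(W3)** $\mathtt c\,\mathtt d^iv$ with $v\in\Gamma^{i+1}$.
- **(W4)** A gate of height $m$ and a later gate of height $m'$, where $m/2<m'<2m$ and all gates between them have height at most $m/2$.

The first three families are one-counter languages. For (W4), we may assume that the string avoids (W1) and (W2). The automaton loads $m$ at the first gate. At each later piece $\mathtt c^k\mathtt d^k$ it guesses, and afterwards verifies, whether a symbol of $\Gamma$ follows. If none follows, it leaves the counter alone. At an intermediate gate it subtracts two per $\mathtt c$ and adds two per $\mathtt d$, which checks $2k\le m$.

At the last gate it must empty the counter exactly on $\mathtt c^{m'}$, in one of two ways. It may subtract one or two per symbol, at least once one, which checks $m/2<m'\le m$. Or it may subtract one per group of one or two symbols, with at least one group of size one, which checks $m\le m'<2m$.

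*Case 2: the accepted strings.* Call $z_{m_1}v_1\cdots z_{m_r}v_r$ *well formed* if $v_i\in D$, $1\le|v_i|\le m_i$, and
$$\text{the first height after $m_i$ that exceeds $m_i/2$, if any, is at least $2m_i$.}\tag{3}$$
Well-formed strings contain no forbidden substring.

Conversely, let $u\in A$ have length at most $n$. Rule (W2) forces successive complete runs of $\mathtt c$ and $\mathtt d$ to have the lengths they have in a ramp, and it bounds runs that are cut off by an end of $u$. Together with (W1), this shows that every maximal piece of $u$ over $\{\mathtt c,\mathtt d\}$ is part of a ramp. The piece begins the ramp if a symbol of $\Gamma$ precedes it, and it ends the ramp if such a symbol follows it.

If $u$ has no symbol of $\Gamma$, it is a substring of $z_{4n}\mathtt a$. Otherwise we complete it as follows.

- On the left, complete the ramp before the first symbol of $\Gamma$. Use the height $2n$ if no gate in $u$ prescribes the height.
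- On the right, if $u$ ends in a part of a ramp, extend this part to $z_{4n}\mathtt a$.

By (W3) and (W4), the result is well formed. Its heights are at most $4n$, and we have added $O(n^2)$ symbols.

*Case 2: mixing.* Let $U,V$ be well formed, with heights at most $4n$. Then $U\,z_M\mathtt a^k\,z_{M'}\mathtt a\,V$ is well formed whenever
$$M'\ge8n,\qquad M\ge2M',\qquad 1\le k\le M.\tag{4}$$
Taking $M'=8n$, $M=16n$ and $k=1$ shows that $\Delta(n)=O(n^2)$.

The middle part can also have any sufficiently large length $L$. Take the largest $M$ with $M(M+2)\le L$, so that $L'=L-M(M+1)$ lies in $[M,3M+2]$. Take the largest $M'$ with $M'(M'+1)+2\le L'$. Then $k=L'-1-M'(M'+1)$ lies in $[1,2M'+2]$. Since $M'$ is of order $\sqrt M$, condition (4) holds for large $L$. Hence $A$ is mixing.

*Case 2: growth.* Only countably many accepted sequences use $\mathtt c$ and $\mathtt d$ alone. Every other accepted sequence without a core tail contains some $\gamma\mathtt c$. Fix its position. A continuation of length $l$ starting at this $\mathtt c$ is a well-formed string followed by a prefix of a ramp, where either part may be empty. Its heights are at most $\sqrt l$.

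Let $T(M)$ be the largest sum of a finite list of heights at most $M$ that satisfies (3). By (3), at most one of these heights exceeds $M/2$, and the lists on either side of it again satisfy (3). Thus
$$T(M)\le M+2T(M/2),\qquad T(M)=0\ \text{ for } M<1,$$
and so $T(M)\le M\log_2(2M)$ for $M\ge1$. The continuation therefore contains only $O(\sqrt l\log l)$ symbols of $\Gamma$. Their positions and values determine it, so there are $e^{o(l)}$ continuations. ∎

## VI. MAIN RESULT

**Theorem 2.** *Let $K$ be recursively enumerable and let $\mathsf C_K$ be given by (2). Consider the following two cases.*

1. *The number $\alpha>0$ is rational and $\mathsf C_K/(1+\alpha)<s<\mathsf C_K$.*
2. *$s=0$.*

*In each case there is a mixing DNC of capacity $\mathsf C_K$ with a one-counter forbidden set. Its gap function is at most $\alpha n+O(1)$ in case 1 and $O(n^2)$ in case 2. For every oracle $Z$,*

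*(i) $Z$ computes a source of rate greater than $s$ if and only if $Z$ is PA;*

*(ii) $Z$ computes a source of rate $\mathsf C_K$ if and only if $Z$ is PA over $K$.*

*Proof of Theorem 2.* Take the DNC of Lemma 5. Let $E_t$ be the set of accepted sequences that form a column sequence from position $t$ on. By Lemma 4(a), each $x\in E_t$ defines a tiling, and hence a pair $(f_x,g_x)\in P$. For fixed $t$, one algorithm computes this pair from $x$. To obtain the $i$-th pair of bits, it searches from position $t$ for a column of height $2^i$ and reads its tile.

We cover the accepted sequences by countably many Borel sets of three kinds.

- A sequence outside all $E_t$ has no core tail, or it ends in $\mathtt a^\infty$ or $\mathtt b^\infty$. By Lemma 5, these sequences are covered by sets of growth at most $s<\mathsf C_K$.
- For $e\notin K$, let $E_{t,e}$ consist of those $x\in E_t$ with $f_x(e)=0$. The height $2^e\in S_K$ is then frozen. By Lemma 4(b), the growth is at most $\rho(S_K\setminus\{2^e\})<\mathsf C_K$.
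- Let $E_t^*$ consist of those $x\in E_t$ with $f_x=f^*$. Its growth is at most $\mathsf C_K$.

By Lemma 1, no source has rate above $\mathsf C_K$. By Fact 1, the capacity is at most $\mathsf C_K$. Equality holds because the DNC contains the core.

Suppose that $Z$ computes a source of rate greater than $s$. By Lemma 1, some $E_t$ has positive probability. Let $\sigma(e)$ be the index of a program that ignores its oracle and its input and computes $\varphi_e(e)$. For $x\in E_t$, the function $g_x$ is $f_x$-diagonal, so $g_x\circ\sigma$ is $\emptyset$-diagonal. By Lemma 2, $Z$ is PA.

Suppose that $Z$ computes a source of rate $\mathsf C_K$. If all $E_t^*$ had probability zero, Lemma 1 would bound the rate by an average of numbers that are each smaller than $\mathsf C_K$. So some $E_t^*$ has positive probability. On this set, $g_x$ is $f^*$-diagonal. By Lemma 2, $Z$ is PA over $f^*$, and hence over $K$.

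The two converse implications follow from Theorem 1(b). For (i), take $Y=\emptyset$ and a rational $r$ between $s$ and $\mathsf C_K$. For (ii), take $Y=K$ and $r=\mathsf C_K$. ∎

**Corollary 1.**

*(a) There is a mixing DNC with a one-counter forbidden set for which $\mathsf C=(\ln2)/5$ and $\mathsf R_{\mathrm c}=0$.*

*(b) For every real $\alpha\ge0$, the infimum of $\mathsf R_{\mathrm c}/\mathsf C$ over all decidable DNCs with $\mathsf C>0$ and gap ratio at most $\alpha$ equals $1/(1+\alpha)$.*

*(c) An oracle computes sources of rates arbitrarily close to capacity for every decidable DNC if and only if it is PA. It computes a capacity achieving source for every decidable DNC if and only if it is PA over the halting problem.*

*Statements (b) and (c) remain true when restricted to mixing DNCs with one-counter forbidden sets.*

*Proof.* The empty oracle is not PA, so (a) is case 2 with $K=\emptyset$.

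In (b), Theorem 1(a) shows that the infimum is at least $1/(1+\alpha)$, which settles $\alpha=0$. For $\alpha>0$, apply case 1 with a rational $\alpha'\le\alpha$ close to $\alpha$ and with $s$ close to $\mathsf C_K/(1+\alpha')$.

In (c), sufficiency is Theorem 1(b). Necessity is case 2 with $K$ the halting problem. ∎

Iterative optimization does not avoid this obstacle. Suppose an algorithm produces a sequence of sources whose string probabilities converge, however slowly. By Shoenfield's limit lemma [16], the halting problem computes the limit. The halting problem is not PA over itself. So for the channel used in (c), the limit never achieves capacity.

## VII. CONCLUSIONS

For decidable constraints given by forbidden substrings, a capacity achieving source always exists, but it cannot in general be made explicit. Computable sources are guaranteed exactly the fraction $1/(1+\alpha)$ of the capacity, and they may reach none of it when the gaps are quadratic. One counter in the description of the forbidden strings already produces the worst case.

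Theorem 2 concerns context-free sets of *forbidden* strings. For context-free sets of *accepted* strings, we have shown only that no algorithm finds a capacity achieving source from the grammar. We do not know whether Theorem 2 remains true when the forbidden strings must form a linear context-free language.

## REFERENCES

[1] G. Böcherer, V. C. da Rocha Jr., C. Pimentel, and R. Mathar, "Maximum entropy rate of Markov sources for systems with non-regular constraints," arXiv:0809.1252, 2008.

[2] C. E. Shannon, "A mathematical theory of communication," *Bell Syst. Tech. J.*, vol. 27, 1948.

[3] G. Böcherer, R. Mathar, V. C. da Rocha Jr., and C. Pimentel, "On the capacity of constrained systems," arXiv:0911.1090, 2009.

[4] P. Walters, *An Introduction to Ergodic Theory*. Springer, 1982.

[5] T. Kucherenko, M. Schmoll, and C. Wolf, "Ergodic theory on coded shift spaces," arXiv:2310.18855, 2023.

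[6] T. Kucherenko, M. López, and C. Wolf, "Computability of $\mathcal G$-Bernoulli measures and measures of maximal entropy on coded shift spaces," arXiv:2601.15548, 2026.

[7] O. Milenkovic, "Constrained coding for context-free languages with applications to genetic sequence modelling," in *Proc. IEEE ISIT*, 2007.

[8] P. Hertling and C. Spandl, "Shifts with decidable language and non-computable entropy," *Discrete Math. Theor. Comput. Sci.*, vol. 10, 2008.

[9] S. Gangloff and B. Hellouin de Menibus, "Effect of quantified irreducibility on the computability of subshift entropy," arXiv:1602.06166, 2016.

[10] D. Cenzer, S. A. Dashti, and J. L. F. King, "Computable symbolic dynamics," *Math. Log. Q.*, vol. 54, 2008.

[11] J. S. Miller, "Two notes on subshifts," *Proc. Amer. Math. Soc.*, vol. 140, 2012.

[12] S. Galatolo, M. Hoyrup, and C. Rojas, "Dynamics and abstract computability: computing invariant measures," *Discrete Contin. Dyn. Syst.*, vol. 29, 2011.

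[13] I. Binder, Q. He, Z. Li, and Y. Zhang, "On computability of equilibrium states," arXiv preprint, 2023.

[14] R. Pavlov, "On entropy and intrinsic ergodicity of coded subshifts," arXiv:1803.05966, 2018.

[15] C. G. Jockusch Jr. and R. I. Soare, "$\Pi^0_1$ classes and degrees of theories," *Trans. Amer. Math. Soc.*, vol. 173, 1972.

[16] R. G. Downey and D. R. Hirschfeldt, *Algorithmic Randomness and Complexity*. Springer, 2010.

[17] J. E. Hopcroft and J. D. Ullman, *Introduction to Automata Theory, Languages, and Computation*. Addison-Wesley, 1979.

[18] W. Hanf, "Nonrecursive tilings of the plane. I," *J. Symb. Log.*, vol. 39, 1974.

[19] R. Kenyon, Y. Peres, and B. Solomyak, "Hausdorff dimension for fractals invariant under the multiplicative integers," arXiv:1102.5136, 2011.

[20] M. Hochman and T. Meyerovitch, "A characterization of the entropies of multidimensional shifts of finite type," *Ann. of Math.*, vol. 171, 2010.

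[21] N. T. A. Haydn, "Phase transitions in one-dimensional subshifts," *Discrete Contin. Dyn. Syst.*, vol. 33, 2013.
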